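# The Resolution Limit of Noise Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Zhang and Yoshida bound the high-degree Fourier mass of a model by measuring its noise stability at one correlation. We determine how far this method can be improved when many correlations may be combined and the model is an arbitrary bounded black box. On the Boolean cube and in Gaussian space, the mass in degrees at least $k$ can be estimated to any constant error from $e^{(\pi+o(1))k}$ correlated pairs of evaluations. The constant $\pi$ is optimal for small constant errors in dimension at least $k^3$. With nonnegative correlations only, the optimal constant is $2\pi$. If the cutoff may be blurred by a fixed factor $R>1$, the best error from $q$ pairs on the cube is
$$q^{-\frac1\pi\arcsin\frac{R-1}{R+1}+o(1)},$$
provided $k/\log q\to\infty$ and the dimension is at least $k^3$. In these regimes, arbitrary adaptive queries save at most a square root over pairs with unrestricted correlations, up to lower-order factors.

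## 1 Introduction

A model is often called simple when little of its Fourier mass lies in high degrees. For a large model this tail mass cannot be computed directly, so it is inferred from the model's response to perturbations. Haris, Zhang and Yoshida [HZY] propose noise stability for this purpose. Their Lemma 1 converts the stability at one correlation into a tail bound. Their Table 1 reports that, for four language models, this bound is smaller than the one from average sensitivity.

Both quantities are only upper bounds, and both can be far from the true tail. One could improve on them by measuring stability at many correlations. One could also replace it with another statistic, possibly based on adaptively chosen inputs.

We find the exact exponents for the first kind of improvement and bound the gain from the second. The obstruction is that very different spectra can have almost identical stability curves. Adaptive queries cannot efficiently distinguish suitable random functions built from such spectra.

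### 1.1 Our Contributions

Our upper bounds hold for $[-1,1]$-valued functions in every dimension. Our lower bounds are asymptotic and hold for $\pm1$-valued functions in dimension $n\ge k^3$.

1. **The cost of an exact cutoff** (Theorem 5.1). Estimating the mass in degrees at least $k$ from correlated pairs has cost exponential in $k$. As the constant error tends to zero, the optimal exponent tends to $\pi$, or to $2\pi$ with nonnegative correlations only. This holds on the cube and in Gaussian space.

2. **An arcsine law for a blurred cutoff** (Theorem 5.2). Suppose mass between degrees $k$ and $Rk$ may be counted either way. On the cube, for $k/\log q\to\infty$, we determine the exponent of the optimal error from $q$ pairs. For $R=3$ the error is $q^{-1/6+o(1)}$.

3. **Lower bounds for all query algorithms.** In both settings, adaptive queries improve the exponent by at most a factor of two over pairs with unrestricted correlations. In particular, estimating the tail to a sufficiently small constant error takes at least $4.8^k$ queries.

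### 1.2 Related Work

**Estimating Fourier weights.** Matulef, O'Donnell, Rubinfeld and Servedio [MORS] estimate the level-one weight from correlated pairs. Liu and Owen [LO] estimate moments of the analogous degree distribution in numerical integration.

**Testing Fourier degree.** The published query lower bounds for this problem that we know of are linear in $k$ [BBM]. Bshouty's tester [B] (see also [BH]) distinguishes Boolean functions of degree below $k$ from those $\varepsilon$-far from them with $\widetilde O(4^k+2^k/\varepsilon)$ queries. It therefore distinguishes a zero tail from a constant tail. Since $e^{\pi/2}>4$, Theorem 5.1 shows that estimating the tail is exponentially harder.

**Analytic continuation.** The use of complex analysis to bound linear estimators and construct hard distributions follows work on population recovery [MS, DOS, PSW]. The exponential loss of resolution in Laplace inversion is classical [MP]. Our filter in Appendix C is modeled on the Dolph–Chebyshev window.

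**Distinguishing Gaussian fields.** Aaronson and Ambainis [AA] proved adaptive lower bounds for detecting small Gaussian correlations. Our proof of Proposition 4.1(a) combines Gaussian interpolation, in the spirit of Raz and Tal [RT], with a Gaussian analogue of Tal's level-two bound for decision trees [T].

## 2 Setup

Let $\Omega_n$ be $\{\pm1\}^n$ with the uniform measure, or $\mathbb R^n$ with the standard Gaussian measure. Write $W^j[f]$ for the squared norm of the degree-$j$ Fourier or Hermite component of $f$. The sums $W^{<k}[f]$ and $W^{\ge k}[f]$ are defined for real $k$. For $\rho\in[-1,1]$ and a $\rho$-correlated pair $(X,Y)$,
$$\operatorname{Stab}_\rho(f)=\mathbb E f(X)f(Y)=\sum_{j\ge0}\rho^jW^j[f].$$
See [O] for background. For a sequence $w$, we write $w(<k)=\sum_{j<k}w_j$. Logarithms are natural.

### 2.1 Black-Box Algorithms

A **query algorithm** is randomized and evaluates $f$ at up to $q$ adaptively chosen points.

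A **stability algorithm** runs for $q$ rounds. In each round it chooses $\rho\in[-1,1]$, possibly randomly and adaptively. It then receives only the values $f(X),f(Y)$ at a fresh $\rho$-correlated pair. It may process these values in any way.

**Definition 2.1.** Let $R\ge1$. An algorithm is a *$(k,R,\varepsilon)$-estimator* for a class of functions if, for every $f$ in the class, its output $\widehat W$ satisfies
$$W^{\ge Rk}[f]-\varepsilon\le \widehat W\le W^{\ge k}[f]+\varepsilon$$
with probability at least $2/3$.

Thus $R=1$ asks for the tail itself.

## 3 One correlation is not enough

The inequality behind [HZY, Lemma 1] is
$$W^{\ge k}[f]\le\frac{\|f\|_2^2-\operatorname{Stab}_\rho(f)}{1-\rho^k},\qquad 0<\rho<1.$$
For a parity of degree $k-1$, the left side is zero. The right side is at least $1-1/k$ for every $\rho$. Signed combinations of correlations can remove this bias, at a cost in variance.

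**Lemma 1.** *Let $\mu$ be a signed measure on $[-1,1]$ with moments $\mu_j=\int\rho^j\,d\mu$ and total variation $\|\mu\|$. For $|f|\le1$, a nonadaptive stability algorithm estimates $\sum_j\mu_jW^j[f]$ within $2\|\mu\|/\sqrt q$ with probability at least $3/4$.*

*Proof.* Draw $\rho$ from $|\mu|/\|\mu\|$ and record $\|\mu\|\frac{d\mu}{d|\mu|}(\rho)f(X)f(Y)$. This is unbiased and bounded by $\|\mu\|$. Average $q$ copies and apply Chebyshev's inequality. ∎

## 4 Noise Stability as a Limit on Black-Box Measurement

We next turn two distributions with close generating functions into two indistinguishable random functions.

Assign to each $x\in\Omega_n$ a unit vector $\bar x$ in a finite set $\mathcal X$. On the cube, take $\bar x=x/\sqrt n$. In Gaussian space, take the nearest point to $x/|x|$ in a $1/n$-net of the sphere of size at most $(3n)^n$. Ties and $x=0$ are handled by a fixed rule. The fibers of this map are called *cells*.

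Let $w$ be a probability distribution on the integers $j\ge M$, where $M\ge2$ is an integer, and put $K(z)=\sum_jw_jz^j$. Let $G$ be the centered Gaussian field on $\mathcal X$ with covariance $K(\langle\bar x,\bar y\rangle)$. For $0<\sigma\le1$ and $B\ge0$, define
$$f_w(x)=\operatorname{sign}\bigl(G(\bar x)+\sigma\xi(\bar x)+BU(\bar x)\bigr).$$
The $\xi(\bar x)$ are standard Gaussians and the $U(\bar x)$ are uniform on $[-1,1]$. They are independent of each other and of $G$.

Given two such distributions $w^\pm$, write $f_\pm$ for the resulting functions, and set
$$\Delta=K_+-K_-,\qquad v=2^{-n}+(8M/n)^{M/2}.$$
The *advantage* of an algorithm is the absolute difference of its acceptance probabilities on $f_+$ and $f_-$.

**Proposition 4.1.** *For large $n$, the following hold with constants depending only on $\sigma$.*

*(a) Every query algorithm has advantage $O\bigl(q\sqrt{n\log n}\,\sup_{[-1,1]}|\Delta|\bigr)$.*

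*(b) Suppose $\mathbb E\,\Delta(\langle\bar X,\bar Y\rangle)^2\le\delta^2$ at every correlation that a stability algorithm may use. Then its advantage is $O(\sqrt q\,\delta+q\sqrt v)$.*

*(c) For every $\ell$, $\operatorname{Var}W^{<\ell}[f_\pm]=O(v)$.*

*Proof Sketch.* Interpolate between the two covariances. The derivative of the acceptance probability is controlled by a martingale in the variables $\xi$ that the algorithm reads. Parts (b) and (c) use concentration of quadratic forms in $f_\pm$. The full proof is in Appendix A. ∎

## 5 Analysis of Tail Estimation

### 5.1 An Exact Cutoff

**Theorem 5.1.** *The following hold on the cube and in Gaussian space, for integers $k\ge2$.*

*(a) For $0<\varepsilon<1$ and every $n$, there is a nonadaptive stability algorithm that is a $(k,1,\varepsilon)$-estimator for $[-1,1]$-valued functions and uses*
$$\exp\bigl(\pi k+O(k^{1/3}\log(k/\varepsilon))\bigr)$$
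*rounds.*

*(b) For every $s\in(0,1)$ there is $\varepsilon_s>0$ such that, for large $k$ and all $n\ge k^3$, every $(k,1,\varepsilon_s)$-estimator for $\pm1$-valued functions needs*

- *at least $e^{\pi sk}$ rounds, if it is a stability algorithm;*
- *at least $e^{\pi sk/2}$ queries, if it is a query algorithm.*

*One can take $\varepsilon_s\to1/\pi$ as $s\to0$.*

*(c) For stability algorithms restricted to $\rho\in[0,1]$, part (a) holds with $2\pi k$ in place of $\pi k$. The lower bound in (b) becomes $e^{2\pi sk}$, for some error $\varepsilon'_s>0$.*

*Proof Sketch.* The map $\operatorname{artanh}$ sends the unit disc to a strip of half-width $\pi/4$. Frequency $\omega$ is therefore damped by $e^{-\pi|\omega|/4}$ between the unit circle and the observable interval. Resolving degree $k$ requires frequencies up to about $2k$, and hence precision about $e^{-\pi k/2}$. Appendix B constructs the estimator and matching hard spectra. ∎

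### 5.2 A Blurred Cutoff

**Theorem 5.2.** *Fix $R>1$ and let $\alpha=\arcsin\frac{R-1}{R+1}$.*

*(a) In both domains, for all $k\ge1$, $q\ge2$ and $n$, there is a nonadaptive $q$-round stability algorithm that is a $(k,R,\varepsilon)$-estimator for $[-1,1]$-valued functions, with*
$$\varepsilon=O_R\bigl(q^{-\alpha/\pi}\sqrt{\log q}\bigr).$$
*It uses only positive correlations.*

*(b) On the cube, let $q\to\infty$, $k/\log q\to\infty$ and $n\ge k^3$. Every $(k,R,\varepsilon)$-estimator for $\pm1$-valued functions has*

- *$\varepsilon\ge q^{-\alpha/\pi-o(1)}$, if it is a $q$-round stability algorithm;*
- *$\varepsilon\ge q^{-2\alpha/\pi-o(1)}$, if it is a $q$-query algorithm.*

*Proof Sketch.* Both bounds come from $A(x)=\arccos\frac{x+R/x}{1+R}$. Its real part vanishes on $(0,1]\cup[R,\infty)$, equals $\pi/2$ on the imaginary axis, and has a saddle of height $\alpha$ at $\sqrt R$. Integrating $\cosh(\lambda A)$ gives the estimator. The boundary values of $e^{-\lambda A}$ give the hard spectra. The full proof is in Appendix C. ∎

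## 6 Conclusion

We have found the sharp exponents for estimating tail mass from noise stability, in the regimes of Theorems 5.1 and 5.2. For an exact cutoff and unrestricted queries, the exponent lies between $\pi/2$ and $\pi$, and we do not determine it. Our lower bounds concern worst-case black boxes. We do not show that small Transformers compute the hard functions, and better estimates may be possible from a model's weights or architecture.

## A Proof of Proposition 4.1

### A.1 Preliminaries

For large $n$, every cell has measure at most $2^{-n}$. In Gaussian space this holds because its directions lie in a cap of radius $1/n$.

Let $X,Y$ be independent. In both domains, the even moments of the cosine of their angle are at most those of $N(0,1/n)$. Its $L^{2M}$ norm is thus at most $\sqrt{2M/n}$. Rounding to $\mathcal X$ changes the cosine by at most $2/n$. Since $|K(z)|\le|z|^M$,
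$$\mathbb E K(\langle\bar X,\bar Y\rangle)^2\le\mathbb E\langle\bar X,\bar Y\rangle^{2M}\le v^2.\tag{1}$$

Let $\varphi(t)=\mathbb E\operatorname{sign}(t+\sigma\xi+BU)$. This function is odd, and
$$|\varphi'|\le1/\sigma,\qquad |\varphi(t)|=\Pr(|\sigma\xi+BU|<|t|)\le\Pr(|\sigma\xi|<|t|).$$
Write its Gaussian noise stability as $\Psi(z)=\sum_{r\text{ odd}}b_rz^r$, with $b_r\ge0$. On $[-1,1]$ we have $|\Psi(z)|\le|z|$ and $|\Psi'|\le\|\varphi'\|_2^2\le\sigma^{-2}$. Also $\Psi(1)\le1-c_\sigma$, where $c_\sigma>0$ does not depend on $B$.

Given $G$, the values of $f=f_w$ on different cells are independent, with means $\varphi(G)$. Hence
$$\mathbb E f(x)f(y)=\Psi\bigl(K(\langle\bar x,\bar y\rangle)\bigr)+(1-\Psi(1))\mathbf 1[\bar x=\bar y].\tag{2}$$

### A.2 Proving the Proposition

**Part (a).** Fix the algorithm's coins and $U$. Its decision is then a function $F(H)\in\{0,1\}$ computed by adaptively reading coordinates of $H=G+\sigma\xi$. We may assume that $q\le|\mathcal X|$ and that it reads exactly $q$ distinct coordinates $x_1,\dots,x_q$.

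Let $G_t$ have kernel $tK_++(1-t)K_-$, and put $\Delta_{xy}=\Delta(\langle x,y\rangle)$ for $x,y\in\mathcal X$. Note that $\Delta_{xx}=0$. The Gaussian density $p_t$ of $G_t+\sigma\xi$ satisfies
$$\partial_tp_t=\tfrac12\sum_{x\ne y}\Delta_{xy}\,\partial_x\partial_yp_t.$$
Write $p_t$ as the convolution of the law of $G_t$ with the density of $\sigma\xi$, and put both spatial derivatives on the latter. This gives
$$\frac d{dt}\mathbb EF=\frac1{2\sigma^2}\,\mathbb E\Bigl[F\sum_{x\ne y}\Delta_{xy}\xi(x)\xi(y)\Bigr].$$

Condition on $G_t$. The variables $\xi_a=\xi(x_a)$ are independent standard Gaussians, and $x_a$ is determined by $\xi_1,\dots,\xi_{a-1}$. Given $\xi_1,\dots,\xi_q$, the unread coordinates of $\xi$ are independent and centered. Terms containing an unread coordinate therefore vanish, leaving
$$\frac d{dt}\mathbb EF=\sigma^{-2}\,\mathbb E\Bigl[F\sum_{c\le q}Z_c(x_c)\xi_c\Bigr],\qquad Z_c(x)=\sum_{a<c}\Delta_{x_ax}\xi_a.$$

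Let $d=\sup_{[-1,1]}|\Delta|$. For fixed $x$, successive conditioning gives $\mathbb Ee^{\theta Z_c(x)}\le e^{\theta^2qd^2/2}$ for all real $\theta$. A union bound yields $\mathbb E\max_xZ_c(x)^2=O(qd^2\log|\mathcal X|)$. The terms $Z_c(x_c)\xi_c$ are martingale differences, so their sum has second moment $O(q^2d^2n\log n)$. Apply Cauchy–Schwarz and integrate over $t\in[0,1]$.

**Part (c).** We show that
$$\operatorname{Var}\langle f,Pf\rangle=O(v)\tag{3}$$
for every self-adjoint contraction $P$ of $L^2(\Omega_n)$.

Compress $P$ to the functions constant on cells, and delete its diagonal in the basis of cell indicators. The resulting operator $P^\circ$ has norm at most $2$. Since $f^2=1$, the two quadratic forms in $f$ differ by a constant.

Flipping $f$ on a cell $C$ changes $\langle f,P^\circ f\rangle$ by $4\Pr(C)|(P^\circ f)(C)|$. The squares of these changes sum to $O(2^{-n})$. By the Efron–Stein inequality, the variance given $G$ is $O(2^{-n})$.

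The conditional mean is $\langle\varphi(G),P^\circ\varphi(G)\rangle$, a $(4/\sigma)$-Lipschitz function of $G\in L^2$. By (1), the covariance operator of $G$ has Hilbert–Schmidt norm, and hence operator norm, at most $v$. The Gaussian Poincaré inequality bounds the variance of the conditional mean by $16v/\sigma^2$. This proves (3).

**Part (b).** Let $m_f=\mathbb E_Xf(X)$. A round returns $(a,a')\in\{\pm1\}^2$ with probability
$$\tfrac14\bigl(1+(a+a')m_f+aa'\operatorname{Stab}_\rho(f)\bigr).$$
Put $S_\pm(\rho)=\mathbb E\operatorname{Stab}_\rho(f_\pm)$. Define an ideal oracle that instead answers with probabilities $\frac14(1+aa'S_\pm(\rho))$.

By (1) and (2), $\mathbb Em_f^2=O(v)$. Together with (3), this bounds the expected total variation distance between a real and an ideal answer by $O(\sqrt v)$, for each fixed $\rho$. Couple the two runs until their first disagreement. The correlations chosen in the ideal run are independent of $f$, so the probability of disagreement is $O(q\sqrt v)$.

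It remains to compare the two ideal oracles. Let $p=\Pr(\bar X\ne\bar Y)$ at correlation $\rho$. If $p=0$, they agree. Otherwise, (2) and Cauchy–Schwarz give
$$|S_+-S_-|\le\sigma^{-2}\delta\sqrt p,\qquad 1-S_-^2\ge c_\sigma p.$$
The relative entropy of one round is at most $(S_+-S_-)^2/(1-S_-^2)=O(\delta^2)$. The chain rule and Pinsker's inequality finish the proof. ∎

### A.3 The Expected Spectrum

Let $u=\sum_rb_rw^{*r}$ be the coefficient sequence of $\Psi\circ K$, where $*$ denotes convolution.

**Lemma 2.** *For each integer $\ell\ge1$ there are numbers $\beta_j\in[0,1]$ such that*
$$0\le\mathbb EW^{<\ell}[f_w]-\sum_ju_j\beta_j\le3^\ell2^{-n/2}.$$
*On the cube, $\beta_j=1$ for $j<\ell$, and for every integer $m\ge0$,*
$$\beta_j\le\bigl(2(\ell+2m)^2/n\bigr)^{m+1}\qquad(j\ge\ell+2m).$$
*In Gaussian space, $\beta_j=\mathbf 1[j<\ell]+O(j/\sqrt n)$ for $2\le j\le\sqrt n$.*

*Proof.* Let $\beta_j$ be the sum of $W^{<\ell}$ over the entries of $x\mapsto\bar x^{\otimes j}$. By (2), the displayed difference equals $(1-\Psi(1))\sum_CW^{<\ell}[\mathbf 1_C]$. In both domains, hypercontractivity gives $W^{<\ell}[g]\le3^\ell\|g\|_{4/3}^2$ [O]. So the difference is at most $3^\ell\sum_C\Pr(C)^{3/2}\le3^\ell2^{-n/2}$.

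On the cube, $\beta_j=\Pr(|S_j|<\ell)$, where $S_j$ is obtained from the empty set by toggling $j$ independent uniform indices. This is $1$ for $j<\ell$. Now let $j\ge h=\ell+2m$ and suppose $|S_j|<\ell$. During the last $h$ steps the set has size below $2h$, and at least $m+1$ of those steps remove an index. A union bound gives probability at most $\binom h{m+1}(2h/n)^{m+1}$.

In Gaussian space, put $r=|x|/\sqrt n$. We have $\mathbb Er^j\ge1$ and
$$\mathbb Er^{2j}=\prod_{0\le a<j}(1+2a/n)=1+O(j^2/n).$$
Therefore $\mathbb E(r^j-1)^2=O(j^2/n)$. Including the rounding error $j/n$, the tensor $\bar x^{\otimes j}$ is within $O(j/\sqrt n)$ of $(x/\sqrt n)^{\otimes j}$ in $L^2$. The entries of the latter with distinct indices have pure degree $j$. Its other entries have total squared norm $\mathbb Er^{2j}-\prod_{a<j}(1-a/n)=O(j^2/n)$. ∎

## B Proof of Theorem 5.1

Let $\tau(z)=\frac12\log\frac{1+z}{1-z}$ on the unit disc. We use
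$$|\operatorname{Im}\tau(z)|\le\arctan|z|,\qquad \tau(e^{\pm i\theta})=\tfrac12\log\cot\tfrac\theta2\pm\tfrac{i\pi}4\quad(0<\theta<\pi).$$

### B.1 The Estimator

For $j\ge0$, define $h_j(\omega)=\int_{-1}^1\rho^je^{-i\omega\tau(\rho)}d\rho$. Move the path to the lower semicircle when $\omega\ge0$, and to the upper one otherwise. This gives
$$|h_j(\omega)|\le\pi e^{-\pi|\omega|/4}.\tag{4}$$
The function $h_j$ is the Fourier transform of $\tanh^jt\,\operatorname{sech}^2t$. By Fourier inversion and analytic continuation,
$$(1-z^2)z^j=\frac1{2\pi}\int_{\mathbb R}h_j(\omega)e^{i\omega\tau(z)}d\omega\qquad(|z|<1).$$
The coefficient of $z^{k-1}$ in $z^j/(1-z)$ is $\mathbf 1[j<k]$. Hence
$$\mathbf 1[j<k]=\frac1{2\pi}\int_{\mathbb R}h_j(\omega)p(\omega)\,d\omega,\qquad p(\omega)=\frac1{2\pi i}\oint_{|z|=r}\frac{e^{i\omega\tau(z)}\,dz}{z^k(1-z)(1-z^2)}.$$
The function $p$ does not depend on $r\in(0,1)$, and
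$$|p(\omega)|\le r^{-k}(1-r)^{-2}e^{|\omega|\arctan r}.\tag{5}$$

For $L>0$, set $\Xi=2k+Lk^{1/3}$. Let $\mu$ have density
$$\operatorname{Re}\frac1{2\pi}\int_{-\Xi}^{\Xi}p(\omega)e^{-i\omega\tau(\rho)}d\omega$$
on $(-1,1)$. Taking $r=1-1/k$ in (5) gives $\|\mu\|=O(k^2e^{\pi\Xi/4})$.

To bound the bias, take $r=e^{-t}$ with $t=k^{-1/3}$. Then
$$\frac\pi4-\arctan r=\frac12\int_0^t\operatorname{sech}y\,dy\ge\frac t2-\frac{t^3}{12}\ge\frac t3.$$
By (4) and (5), uniformly in $j$,
$$|\mu_j-\mathbf 1[j<k]|=O\bigl(t^{-3}e^{kt-\Xi(t/2-t^3/12)}\bigr)=O(ke^{-L/3}).$$
Choose $L=O(\log(k/\varepsilon))$ to make this at most $\varepsilon/2$. Apply Lemma 1 to the unit mass at $1$ minus $\mu$, with $q=\lceil16(1+\|\mu\|)^2/\varepsilon^2\rceil$. This proves (a).

### B.2 Two Spectra with Almost the Same Stability

**Lemma 3.** *For each $s\in(0,1)$ there are $\gamma_s,\eta>0$ and, for all large $k$, probability distributions $w^\pm$ on the integers $j\ge\eta k$ such that, as $k\to\infty$,*
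$$\sup_{[-1,1]}|K_+-K_-|=O_s(e^{-\pi sk/2}),$$
$$w^+(<k)-w^-(<k)\to\gamma_s,\qquad w^\pm([k/2,2k])\to1.$$
*One can take $\gamma_s\to1$ as $s\to0$.*

*Proof.* For a function on the unit circle, let $\|h\|_*=\sum_j|\widehat h(j)|$. This norm is submultiplicative, and Cauchy–Schwarz gives
$$\|h\|_*\le\|h\|_2+2\|h'\|_2.\tag{6}$$

*The target sequence.* Choose a smooth nonzero $\chi\ge0$ on the circle, invariant under conjugation, with support in $\{|\operatorname{Im}z|>s\}$. Put $\psi=(z^{-1}-z)\chi$. Its coefficients $c_j=\widehat\chi(j+1)-\widehat\chi(j-1)$ are real, and
$$\sum_{j<0}c_j=\frac1{2\pi}\int\chi(e^{i\theta})(1+\cos\theta)\,d\theta>0.$$
Set $\gamma_s=2\sum_{j<0}c_j/\|c\|_1$.

For small $s$, we can choose $0\le\chi\le1$ with $\chi=1$ where $|\operatorname{Im}z|\ge3s$ and $|\chi'|=O(1/s)$. The function $\psi-(z^{-1}-z)$ and its derivative are then $O(1)$ and supported on a set of measure $O(s)$. By (6), $\gamma_s=1-O(\sqrt s)$.

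*Hiding the sequence.* We now shift $c$ to position $k$ and perturb it slightly. Let $\psi_+$ equal $\psi$ on the upper semicircle and zero elsewhere. On its support, $\sin\theta\ge s'$ for some $s'>s$. Put $\eta=(1-s/s')/2$, $M=\lceil\eta k\rceil$, and
$$D(z)=z^M(1-z^2)\exp\bigl(-2isk\,\tau(z)-\pi sk/2\bigr).$$
The exponential factor has modulus at most $1$ in the disc, and modulus $e^{-\pi sk/2}$ on $(-1,1)$. Since $\tau'=(1-z^2)^{-1}$, we have $|D'|=O(k)$ in the disc. Thus $\|D\|_*=O(k)$ by (6).

Define $g=z^k\psi_+/D$ on the support of $\psi_+$, and $g=0$ on the rest of the circle. On that support,
$$g=\frac{\psi_+}{1-z^2}\,e^{i\Theta},\qquad \Theta(\theta)=(k-M)\theta-sk\log\tan\frac\theta2.$$
There $\Theta'=k-M-sk/\sin\theta\ge\eta k-1$, and each higher derivative of $\Theta$ is $O_s(k)$. For $j\ge1$, three integrations by parts against the phase $\Theta+j\theta$ give
$$|\widehat g(-j)|=O_s((k+j)^{-3}).$$
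So $g_0=\sum_{j\ge0}\widehat g(j)z^j$ satisfies $\|g-g_0\|_*=O_s(k^{-2})$. In particular, $g_0=O_s(1)$ on the circle, and hence in the disc. It follows that
$$\|Dg_0-z^k\psi_+\|_*=O_s(1/k),\qquad \sup_{[-1,1]}|Dg_0|=O_s(e^{-\pi sk/2}).$$

Let $a_j$ be twice the real part of the $j$th Taylor coefficient of $Dg_0$, and put $a(z)=\sum_ja_jz^j$. Then $a_j=0$ for $j<M$, and $a(\pm1)=0$. Since $c_j=2\operatorname{Re}\widehat{\psi_+}(j)$,
$$\sum_{j\in\mathbb Z}|a_j-c_{j-k}|\to0,\qquad \sup_{[-1,1]}|a|=O_s(e^{-\pi sk/2}).\tag{7}$$
The distributions $w_j^\pm=2\max(\pm a_j,0)/\sum_l|a_l|$ have the required properties. ∎

### B.3 Proving Parts (b) and (c)

**Part (b).** By adding dummy variables, it suffices to treat $n=k^3$. Apply Lemma 3 with $\sqrt s$ in place of $s$, and call its gap $\gamma$. Form $f_\pm$ with $\sigma=s$ and $B=0$. The coefficients $b_r$ do not depend on $k$, and
$$b_1=(\mathbb E\varphi'(\xi))^2=\frac2{\pi(1+s^2)}.$$

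For each fixed $r$, the distribution $(w^\pm)^{*r}$ puts mass $1-o(1)$ on $[rk/2,2rk]$. Since $\sum_rb_r\le1$ and only odd $r$ occur,
$$u^\pm(<k)=b_1w^\pm(<k)+o(1),\qquad \sum_{j>k^{5/4}}u_j^\pm=o(1).$$
Lemma 2, with $\ell=k$ and $m=0$, now gives in both domains
$$\mathbb EW^{<k}[f_+]-\mathbb EW^{<k}[f_-]\to b_1\gamma.$$
Here $v=e^{-\Omega_s(k\log k)}$, so both weights concentrate by Proposition 4.1(c).

Set $\varepsilon_s=(1-s)b_1\gamma/2$, which tends to $1/\pi$ as $s\to0$. Since $W^{\ge k}[f_\pm]=1-W^{<k}[f_\pm]$, thresholding a $(k,1,\varepsilon_s)$-estimator gives advantage at least $1/3-o(1)$.

However, $\sup|\Delta|=O_s(e^{-\pi\sqrt s\,k/2})$ and $\sqrt s>s$. By Proposition 4.1, the advantage from $e^{\pi sk/2}$ queries or $e^{\pi sk}$ rounds is $o(1)$. This proves (b).

**Part (c).** For the upper bound, construct the measure of B.1 at cutoff $2k$ and push it forward by $\rho\mapsto\rho^2$.

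For the lower bound, take $a$ from (7), with parameter $\sqrt s$ and cutoff $2k-1$. Define $\widetilde a(z^2)=\frac12(a(z)+a(-z))$. Then $\widetilde a(1)=0$, and
$$\sup_{[0,1]}|\widetilde a|=O_s(e^{-\pi\sqrt s\,k}),\qquad \sum_{j<k}\widetilde a_j\to\sum_{j<0,\ j\text{ odd}}c_j=\widehat\chi(0)>0.$$
Normalize the positive and negative parts of $\widetilde a$. The resulting distributions are supported on degrees $\Omega_s(k)$, concentrate on $[k/2,2k]$, and have a constant gap below $k$. So $f_\pm$ again have a constant gap in tail mass.

For $\rho\ge0$, the cosine of the angle between $X$ and $Y$ stochastically dominates the cosine at $\rho=0$. On the cube this follows by coupling the signs $X_aY_a$. In Gaussian space, adding a nonnegative multiple of $X$ to a vector cannot increase its angle with $X$. Hence the negative part of $\langle\bar X,\bar Y\rangle$ obeys the moment bound in (1). As $|\Delta(z)|\le2|z|^M$, Proposition 4.1(b) applies with $\delta=O_s(e^{-\pi\sqrt s\,k}+v)$. The advantage from $e^{2\pi sk}$ rounds is therefore $o(1)$. ∎

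## C Proof of Theorem 5.2

Constants in this appendix may depend on $R$. Put
$$J(x)=\frac{x+R/x}{1+R},\qquad A(x)=\arccos J(x),\qquad I=(0,1]\cup[R,\infty),$$
using the principal branch.

The map $J$ preserves the right half-plane, and it takes values in $[1,\infty)$ exactly on $I$. Thus $A$ is analytic on that half-plane minus $I$, with $0\le\operatorname{Re}A\le\pi/2$. Its one-sided limits on $I$ are $\pm i\operatorname{arcosh}J$. On the punctured imaginary axis, $\operatorname{Re}A=\pi/2$. On $[1,R]$ it is real, with a smooth maximum $A(\sqrt R)=\alpha$.

### C.1 The Estimator

We may assume that $q$ is large. Let $\lambda=(\log q)/\pi$ and $P=\cosh(\lambda A)$. The function $P$ is continuous across $I$, so it is analytic on the right half-plane. There $|P|\le e^{\pi\lambda/2}=\sqrt q$. Also $|P|\le1$ on $I$, and $P>0$ on $[1,R]$. Define
$$Z=\int_0^\infty\frac{P(y)}{(1+y)^2}dy,\qquad F(x)=\frac1Z\int_0^x\frac{P(y)}{(1+y)^2}dy.$$
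The interval $|y-\sqrt R|\le\lambda^{-1/2}$ shows that $Z=\Omega(e^{\alpha\lambda}/\sqrt\lambda)$. The bounds on $P$ give
$$\mathbf 1[x\ge R]-1/Z\le F(x)\le\mathbf 1[x\ge1]+1/Z\qquad(x\ge0).\tag{8}$$

The Paley–Wiener theorem identifies the Hardy space $H^2$ of the right half-plane isometrically with the Laplace transforms of $L^2(0,\infty)$. So $P(y)/(1+y)$ is the transform of a real function $p_0$ with $\|p_0\|_2\le\sqrt q$. Then $P(y)/(1+y)^2$ is the transform of
$$p(t)=\int_0^tp_0(t')e^{-(t-t')}dt'.$$
We have $|p(t)|\le\sqrt{qt}$ and $\|p\|_2\le\sqrt q$. Splitting at $t=1$ gives $\int_0^\infty|p(t)|\,dt/t\le3\sqrt q$. By Fubini's theorem,
$$F(x)=\frac1Z\int_0^\infty(1-e^{-tx})\frac{p(t)}t\,dt.$$
Substituting $\rho=e^{-t/k}$ shows that $F(j/k)$ is the $j$th moment of a signed measure on $(0,1]$ of total variation at most $6\sqrt q/Z$. By Lemma 1 and (8), the error is at most $13/Z=O(q^{-\alpha/\pi}\sqrt{\log q})$. This proves (a).

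### C.2 A Measure with a Small Laplace Transform

**Lemma 4.** *For large $\lambda$ there is a signed measure $\nu$ on $I$ with $\|\nu\|\le1$ such that*
$$\sup_{t\ge0}\Bigl|\int e^{-tx}d\nu(x)\Bigr|\le2e^{-\pi\lambda/2},\qquad \nu((0,1])=\Omega(e^{-\alpha\lambda}/\sqrt\lambda).$$

*Proof.* In the first quadrant let
$$T(x)=\frac{\sqrt R\,e^{-\lambda A(x)}}{(x+\sqrt R)^2}.$$
Using its boundary values on the positive axis, set $d\nu=-\operatorname{Im}T(x)\,dx$. This density vanishes on $[1,R]$, and $\|\nu\|\le\int_0^\infty\sqrt R\,(x+\sqrt R)^{-2}dx=1$.

The function $T$ is bounded near zero and is $O(|x|^{-2})$ at infinity. We may therefore rotate $\int_0^\infty e^{-tx}T(x)\,dx$ to the imaginary axis. There its modulus is at most $\frac\pi2e^{-\pi\lambda/2}$.

For the second claim, deform $[0,\sqrt R]$ into the segment $[0,i\sqrt R]$ followed by the clockwise arc to $\sqrt R$. At $x=\sqrt Re^{i\theta}$,
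$$A(x)=\arccos(\cos\alpha\cos\theta),\qquad \frac{\sqrt R\,dx}{(x+\sqrt R)^2}=\frac{i\,d\theta}{4\cos^2(\theta/2)}.$$
Consequently,
$$\nu((0,1])=\int_0^{\pi/2}\frac{e^{-\lambda\arccos(\cos\alpha\cos\theta)}}{4\cos^2(\theta/2)}d\theta+O(e^{-\pi\lambda/2}).$$
The integrand is positive, and the arccosine is $\alpha+O(\theta^2)$. Restrict to $\theta\le\lambda^{-1/2}$ and use $\alpha<\pi/2$. ∎

### C.3 Proving Part (b)

**Reducing the cutoff.** Replacing each variable by a product of $r$ new variables multiplies every degree by $r$. A query to the new function is simulated by one query to the old one. A round at correlation $\rho$ is simulated by a round at $\rho^r$. Hence a lower bound at cutoff $k/r$ in dimension $\lfloor(k/r)^3\rfloor$ gives one at cutoff $k$ in every dimension $n\ge k^3$.

If $k>2\log^2q$, apply this with $r=\lfloor k/\log^2q\rfloor$. We may thus assume that $k$ is real, $k\le2\log^2q$, $k/\log q\to\infty$, and $n=\lfloor k^3\rfloor$.

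**Parameters.** Fix $\zeta>0$ and $R'>R$. Constants may now depend on both. Let $\alpha'$ be the angle associated with $R'$, and define $\eta$ by $(1-2\eta)R'=R$. Put
$$\lambda=\frac{\kappa(1+\zeta)\log q}\pi,\qquad m=\lceil\zeta\lambda\rceil,\qquad M=\lceil\eta k/2\rceil,$$
where $\kappa=1$ for stability algorithms and $\kappa=2$ for query algorithms. Note that $m=o(k)$. Call a quantity *negligible* if it is $O(e^{-C\lambda})$ for every fixed $C$. Take $\nu$ from Lemma 4 for $R'$, and let $\nu_0=\int d\nu=O(e^{-\pi\lambda/2})$.

**Rounding to integer degrees.** For $x>0$, put $y=\eta k+(1-2\eta)kx$. Write $y/2=N+t$ with $N$ an integer and $0\le t<1$. Define
$$\Pi_x(\rho)=\rho^{2N}\sum_{l=0}^{m-1}\binom tl(\rho^2-1)^l.$$
Since $\sum_{l\ge1}|\binom tl|\le1$, for $|\rho|\le1$ we have
$$\bigl|\Pi_x(\rho)-|\rho|^y\bigr|\le\rho^{2N}(1-\rho^2)^m\le(m/N)^m.$$
This is negligible uniformly in $x$, because $N\ge\eta k/3$. The coefficients of $\Pi_x$ sum to $1$, have absolute sum at most $2^m$, and lie in degrees between $y-2$ and $y+2m$.

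Let $a(\rho)=\int\Pi_x(\rho)\,d\nu(x)-\nu_0\rho^M$. For large $q$, its coefficients vanish below $M$ and on $[k,(R+\eta/2)k)$. They sum to zero and have absolute sum at most $2^{m+1}$. By Lemma 4,
$$\sup_{[-1,1]}|a|=O(e^{-\pi\lambda/2}),\qquad \sum_{j<k}a_j=\Omega(e^{-\alpha'\lambda}/\sqrt\lambda).$$
Start with the sequences $2^{-m}\max(\pm a_j,0)$. Add the same mass at $M$ to each to obtain probability distributions $w^\pm$. Then $\Delta=2^{-m}a$.

**Passing to Boolean functions.** Form $f_\pm$ with $\sigma=1$ and $B=\lambda$. Now $\varphi(t)=\mathbb E\operatorname{clip}((t+\xi)/\lambda)$, where clip truncates to $[-1,1]$. With $h\sim N(0,2)$, Jensen's inequality gives
$$\|\varphi(t)-t/\lambda\|_2^2\le\lambda^{-2}\,\mathbb E(|h|-\lambda)_+^2\le2\lambda^{-2}e^{-\lambda^2/4}.$$
So $b_1=(1+o(1))\lambda^{-2}$, and $\sum_{r\ge3}b_r$ is negligible.

Apply Lemma 2 to $f_+$ with $\ell=\lceil k\rceil$, and to $f_-$ with $\ell=\lceil Rk\rceil$ and the chosen $m$. Its error terms are negligible, and $\lceil Rk\rceil+2m<(R+\eta/2)k$. Therefore
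$$\mathbb EW^{<k}[f_+]-\mathbb EW^{<Rk}[f_-]\ge b_12^{-m}\sum_{j<k}a_j-\text{negligible}\ge3e^{-(\alpha'+\zeta)\lambda}$$
for large $q$. The last step uses $\log2<1$.

The quantity $v$ is negligible. By Proposition 4.1(c), both weights are within $v^{1/4}$ of their means with probability $1-o(1)$. A $(k,R,\varepsilon)$-estimator with $\varepsilon\le e^{-(\alpha'+\zeta)\lambda}$ would thus give advantage at least $1/3-o(1)$.

On the other hand, $\sup|\Delta|=O(q^{-\kappa(1+\zeta)/2})$ and $n=O(\log^6q)$. Proposition 4.1 bounds the advantage by $o(1)$, using part (b) when $\kappa=1$ and part (a) when $\kappa=2$. Hence, for large $q$,
$$\varepsilon>q^{-\kappa(1+\zeta)(\alpha'+\zeta)/\pi}.$$
Letting $\zeta\downarrow0$ and $R'\downarrow R$ completes the proof. ∎
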